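# Quadratic Sum-Of-Squares Programming in Fixed Dimension: Nearly Linear Time from a Small Increase in Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-of-squares (SOS) polynomial of degree $2d$ in a fixed number $n\ge2$ of variables has $\Theta(d^n)$ coefficients, but its Gram matrix has $\Theta(d^{2n})$ entries. This paper shows that the large matrix can be avoided if the degree may grow slightly and errors are measured on $[-1,1]^n$. We consider least-squares SOS programs with data in this box and a bounded number of unknown polynomials and polynomial identities. With degree increase at most $2\eta d$, a deterministic algorithm satisfies the identities to accuracy $\varepsilon$ and is within $\varepsilon$ in objective of, or better than, every feasible point of norm at most $R$. Its arithmetic cost is linear in the input size, up to a factor polynomial in $1/\eta$ and in the logarithms of the input size, $R$ and $1/\varepsilon$. We also bound the semidefinite block order needed to approximate the SOS cone with degree increase $2e\le 2d$, polynomially many blocks, and sufficiently small inverse-polynomial error. Up to logarithmic factors, it lies between $(d/(e+1))^{\lfloor n/2\rfloor}$ and $(d/(e+1))^{n-1}$. These bounds agree for $n=2$.

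## 1. Introduction

SOS constraints allow polynomial models to be fitted together with a certificate of nonnegativity. Machado, Drummond and Jones [13] study the resulting Quadratic SOS programs and show how to avoid lifting the quadratic objective into an additional cone. One lifting remains in their method: each SOS polynomial is represented by a Gram matrix, which is diagonalized at every iteration. In a fixed number of variables, a polynomial with $m$ coefficients then occupies $\Theta(m^2)$ numbers. This paper asks when time and memory can instead be nearly proportional to $m$.

We consider programs in unknowns $p=(p_1,p_2,\dots)$ of the form

$$
\begin{aligned}
\min_p\quad & f(p)=\sum_{k=1}^D\big(a_k^\top p(x_k)-y_k\big)^2+\sum_i\langle w_i,p_i\rangle\\
\text{s.t.}\quad & \rho_l(p):=t_{0l}+\sum_i t_{il}\,p_i=0\quad\text{for each } l .
\end{aligned}
\tag{QSOS}
$$

Each $p_i$ is declared to be a real *scalar*, a *free* polynomial of degree at most $d_i$, or an *SOS* polynomial of degree at most $d_i$. Here $d_i\le 2d$, and $d_i$ is even in the SOS case. There are at most $\kappa$ unknowns and at most $\kappa$ identities. The given polynomials $w_i,t_{il}$ have degree at most $2d$, and the $D\ge1$ points $x_k$ lie in $B=[-1,1]^n$.

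The last sum in $f$ represents any linear function of the coefficients. Requiring an affine expression of degree at most $2d$ to be SOS takes one more unknown and one more identity. Thus (QSOS) has the constraints of [13], with the quadratic term given by least squares. It includes the regression problems used there as benchmarks.

**Main Contributions.** Fix $n\ge2$. For integers $d\ge2$ and $0\le e\le d$, write

$$\Delta=\frac{d}{e+1}.$$

No sparsity is assumed in any of the following results.

1. **Nearly linear time (Theorem 4.1).** Suppose the data and some feasible point are bounded by $R$. Allow the degrees of non-scalar unknowns to increase by $2e$ and the identities to have error $\varepsilon$ on $B$. Then an objective value at most $\varepsilon$ above that of every feasible point bounded by $R$ is reached in
$$(d^n+D)\cdot\operatorname{poly}\big(\kappa,\Delta,\log(dDR/\varepsilon)\big)$$
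arithmetic operations. SOS unknowns are returned as explicit sums of squares.

2. **Small blocks (Theorem 5.2).** The SOS cone of degree $2d$ is approximated, to relative error $\varepsilon$ on $B$, by a cone of SOS polynomials of degree $2d+2e$ described by $O(d^n)$ blocks of order $O(\Delta^{n-1}\log^{2n}(d/\varepsilon))$.

3. **A lower bound (Theorem 5.4).** If $\varepsilon\le d^{-3n}$, every such approximation with $r$ blocks needs block order $\Omega(\Delta^{\lfloor n/2\rfloor}/\log^3(2rd))$.

**Related Work.** The interior-point methods of Papp and Yıldız [16] and of Jiang, Natura and Weinstein [11] take about $m^{\omega+1/2}$ operations for fixed $n$, where $\omega\ge2$ is the matrix multiplication exponent. The recent sparse solver of Song and Zhang [20] takes about $m^{2.9}$. These methods keep the degree fixed and accept general linear constraints, which our algorithm does not. Nearly linear time is known for semidefinite programs of small treewidth [10], and nearly linear cost per iteration is known for univariate SOS decomposition [12].

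Small blocks are usually obtained from sparsity of the input [21] or from a more conservative cone [1]. Averkov [3] proved that an exact description of the SOS cone needs a block of the full order $\binom{n+d}{n}$. Fawzi [6] and Song and Parrilo [19] proved lower bounds for approximating the semidefinite cone by small blocks. The proof of Theorem 5.4 follows their hypercontractive argument. Its new ingredient is Lemma 5.3, which embeds a matrix problem in the SOS cone in a way that survives both approximation and extra degree. The use of prescribed real zeros there is related to [18], and the polynomials are those attached to Xu's interpolation points [22].

The upper bounds also borrow classical tools. Quadratic partitions of unity appear in the IMS localization formula [5] and in the Fefferman–Phong decomposition [7]. Blending local approximants is the partition of unity method [14]. Lemma 5.1 adapts the wavelet-like bases of [2].

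**Paper Structure.** Section 2 defines approximate lifts and rewrites the objective. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 bounds the block size. Section 6 concludes.

**Notation.** The constants $c,C>0$ depend only on $n$ and may change between occurrences. The norm $\|p\|$ is the supremum norm on $B$. The space $P_g$ consists of polynomials of total degree at most $g$, and $\Sigma_{2g}$ consists of sums of squares of its elements. Every $p\in\Sigma_{2g}$ is a sum of at most $\dim P_g$ squares $h^2$, and each satisfies $\|h\|^2\le\|p\|$.

Polynomials are stored in the Chebyshev basis $T_\alpha=\prod_iT_{\alpha_i}(x_i)$, where the coefficients of $p$ have modulus at most $2^n\|p\|$. For polynomials, $\langle\cdot,\cdot\rangle$ is the inner product of the product arcsine probability measure. For matrices it is the trace inner product. Real arithmetic, comparisons, rounding and elementary functions have unit cost.

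## 2. Reformulating the Cone and the Objective

**Lifts with Small Blocks.** A cone has an *$(r,b)$-lift* if it is a linear image of $L\cap(\mathbb S_+^b)^r$ for a linear subspace $L$. Smaller blocks can be padded with zeros.

**Definition 2.1.** A convex cone $\mathcal C\subseteq\Sigma_{2d+2e}$ is an *$(e,\varepsilon)$-model* of $\Sigma_{2d}$ if, for every $p\in\Sigma_{2d}$, some $\hat p\in\mathcal C$ satisfies $\|p-\hat p\|\le\varepsilon\|p\|$.

In any SOS program, the constraint $p\in\Sigma_{2d}$ can be replaced by the requirement that $p$ be within $\varepsilon R$ of $\mathcal C$. This retains all feasible points with $\|p\|\le R$ and certifies $p\ge-\varepsilon R$ on $B$.

Some error is unavoidable. If $\varepsilon=0$, then $\mathcal C\cap P_{2d}=\Sigma_{2d}$, so Averkov's theorem forces $b\ge\binom{n+d}{n}$ for every $e$.

Exact containment in the SOS cone will come from the next lemma. Put $\Theta_g=\sum_{|\alpha|\le g}T_\alpha^2$.

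**Lemma 2.2.** *If $g\le2d$, $\rho\in P_{2g}$ and $\mu\ge d^C\|\rho\|$, then $\rho+\mu\Theta_g\in\Sigma_{2g}$.*

*Proof.* Every multi-index of size at most $2g$ is a sum $\alpha+\beta$ with $|\alpha|,|\beta|\le g$. In each coordinate use
$$T_{\alpha_i+\beta_i}=2T_{\alpha_i}T_{\beta_i}-T_{|\alpha_i-\beta_i|}T_0,$$
and assign $T_{|\alpha_i-\beta_i|}$ to the side with the larger index. This writes $T_{\alpha+\beta}$ as a combination of products $T_{\alpha'}T_{\beta'}$ with $|\alpha'|,|\beta'|\le g$. The absolute values of the coefficients sum to at most $3^n$. Each $\Theta_g\pm T_{\alpha'}T_{\beta'}$ is SOS. Summing over the Chebyshev expansion of $\rho$ proves the claim. ∎

**Pointwise Form of the Objective.** Let $\mathcal G$ be the tensor Gauss–Chebyshev grid with $4d+1$ points per axis. Averaging over $\mathcal G$ computes $\langle w_i,p_i\rangle$ exactly for $p_i\in P_{4d}$. After appending $\mathcal G$ to the data points,

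$$f(p)=\sum_{k=1}^{D'}\ell_k(p(x_k)),\qquad D'=D+(4d+1)^n, \tag{2.1}$$

where each $\ell_k$ is a convex quadratic or a linear function. We use (2.1) to define $f$ on arbitrary functions.

For a function $\phi$ on $B$ and $g\le4d$, define $\Pi_g\phi$ by interpolating on $\mathcal G$ and deleting the Chebyshev terms of total degree above $g$. The linear map $\Pi_g$ fixes $P_g$ and satisfies $\|\Pi_g\phi\|\le d^C\|\phi\|$. Given the grid values, it is computed by fast cosine transforms in $O(d^n\log d)$ operations.

## 3. Localization Method for Quadratic SOS Programs

The method rests on three observations:

1. With $e$ extra degrees, one can approximate a partition of unity $\sum_j\chi_j^2=1$ whose windows have angular width about $1/e$.
2. On one window, about $\Delta^n$ Chebyshev polynomials reproduce all of $P_{2d}$.
3. Averaging with the weights $\chi_j^2$ preserves the identities and the SOS form, and Jensen's inequality controls the objective.

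Throughout, $0<\delta\le1/2$ is an internal tolerance, and
$$\lambda=\log(d/\delta),\qquad s=\lfloor e/(2n)\rfloor+1.$$
Thus $s\le d$, $\;n(s-1)\le e/2$ and $d/s\le2n\Delta$. The subsections below define the components of Algorithm 1.

> **Algorithm 1: Localized solver for (QSOS)**
>
> 1. Construct the windows $\chi_j$, index sets $\Omega_j$ and sample sets $\mathcal N_j$.
> 2. Minimize $\sum_jF_j(\gamma,\zeta_j)$ from (3.1) to accuracy $\delta$. Let $p^{(j)}$ be the resulting local polynomials.
> 3. For a scalar unknown, return $\hat p_i=\gamma_i$.
> 4. For a free unknown, return $\hat p_i=\Pi_{d_i+2e}\big(\sum_j\chi_j^2p_i^{(j)}\big)$.
> 5. For an SOS unknown, factor the local Gram matrices to write $p_i^{(j)}=\sum_u h_{j,u}^2$, padding with zeros. Return
> $$\hat p_i=\sum_{\sigma\in\{0,1\}^n}\sum_u\Big(\Pi_{d_i/2+e}\sum_{j\equiv\sigma\ (\mathrm{mod}\ 2)}\chi_jh_{j,u}\Big)^2 .$$

### 3.1. A Nearly Polynomial Partition of Unity

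**Lemma 3.1.** *Let $J=\lfloor s/(C_0\lambda^2)\rfloor$ for a suitable absolute constant $C_0\ge1$. There are intervals $I_j\subseteq[-1,1]$ and explicit functions $\chi_j:[-1,1]\to[0,1]$, $0\le j\le J$, such that:*

*(a) $\sum_j\chi_j^2=1$, each $\chi_j$ vanishes outside $I_j$, and $\chi_j\chi_{j'}=0$ when $|j-j'|\ge2$;*

*(b) $\arccos I_j$ has length at most $C\lambda^2/s$;*

*(c) $\chi_j$ is uniformly within $\delta$ of a polynomial $\psi_j$ of degree at most $s-1$.*

*Proof.* If $J=0$, take $\chi_0=\psi_0=1$ and $I_0=[-1,1]$.

Otherwise, let $\phi(t)=\exp(-1/t)$ for $t>0$ and $\phi(t)=0$ for $t\le0$. Put
$$v(t)=\frac{\phi(t)}{\phi(t)+\phi(1-t)},\qquad \chi(t)=\cos\Big(\frac\pi2\big(v(t)+v(-t)\big)\Big).$$
The function $\chi$ is even and vanishes for $|t|\ge1$. It satisfies $\chi(t)^2+\chi(t-1)^2=1$ on $[0,1]$. It belongs to the Gevrey class of order two, because that class contains $\phi$ and is closed under products and composition with analytic functions [17]. Hence $|\chi^{(l)}|\le(C_1l^2)^l$ for all $l\ge1$ and some $C_1\ge1$.

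For $\theta\in[0,\pi]$, define $\chi_j(\cos\theta)=\chi(J\theta/\pi-j)$, and let $I_j$ be the support of $\chi_j$. This gives (a) and (b).

The even periodic function $\theta\mapsto\chi_j(\cos\theta)$ is smooth, with $l$-th derivative bounded by $(C_1l^2J)^l$. Its $a$-th cosine coefficient is therefore at most $2(C_1l^2J/a)^l$. Take $l=\lceil\lambda\rceil+3\le5\lambda$ and $C_0=75C_1$. The absolute values of the coefficients with $a\ge s$ sum to at most
$$2\cdot3^{-l}\sum_{a\ge s}(s/a)^2\le4s\,3^{-l}\le\delta .$$
Truncation proves (c). ∎

### 3.2. Sparse Local Representations

**Lemma 3.2.** *There are sets $\Omega_j\subseteq\{0,\dots,2d\}$ with $|\Omega_j|\le C\lambda^2\Delta$ and $\sum_j|\Omega_j|\le Cd$ that have the following property. For every $a\le2d$, the polynomial $T_a$ is within $\delta$ on $I_j$ of a combination of the $T_{a'}$ with $a'\in\Omega_j$ and $|a'-a|<s$, with coefficients in $[-2,2]$. All the sets can be computed in $O(d^2\lambda^C)$ operations.*

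*Proof.* Split $\{0,\dots,2d\}$ into at most $3d/s$ runs of at most $s$ consecutive integers. Fix a run starting at $a_0$, and let $\theta_0$ be the midpoint of $\arccos I_j$. In the identity
$$\cos a\theta=\operatorname{Re}\Big[\exp\big(\mathrm i(a-a_0)\theta_0\big)\exp(\mathrm ia_0\theta)\exp\big(\mathrm i(a-a_0)(\theta-\theta_0)\big)\Big],$$
replace the last factor by the first $q$ terms of its Taylor series. By Lemma 3.1(b), the error on the window is at most $(C\lambda^2)^q/q!$. Choose $q=O(\lambda^2)$ so that this error is at most $2^{-q}$ and $(1+4q)2^{-q}\le\delta$.

The approximation has the form $v_a^\top\Psi(\theta)$, where $v_a\in\mathbb R^{2q}$ is explicit and $\Psi$ is common to the run. Any $s$ vectors in $\mathbb R^{2q}$ contain a subset of size at most $2q$ that represents all of them with coefficients in $[-2,2]$. Such a subset, an approximate barycentric spanner, can be found in $O(sq^C)$ operations [4]. Put its indices in $\Omega_j$. The corresponding combinations of cosines have error at most $(1+4q)2^{-q}$.

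We obtain $|\Omega_j|\le\min\{6qd/s,\,2d+1\}$. This gives both cardinality bounds, using the second term when $J=0$. The cost is $O(dq^C)$ per window, and there are at most $d+1$ windows. ∎

From now on $j\in\{0,\dots,J\}^n$, and $\chi_j,\psi_j,I_j,\Omega_j$ denote products over the coordinates. Then
$$\sum_j\chi_j^2=1,\qquad\|\chi_j-\psi_j\|\le2^n\delta,\qquad\deg\psi_j\le e/2 .$$
At most $2^n$ of the $\chi_j$ are nonzero at any point.

Let $z_{j,g}$ be the vector of all $T_\alpha$ with $\alpha\in\Omega_j$ and $|\alpha|\le g+e/2$. Its length is at most $C(\lambda^2\Delta)^n$. Its length is also at most $(2d+1)^n$, independently of $\delta$.

**Lemma 3.3.** *Fix a window $j$.*

*(a) If $p\in P_g$ with $g\le2d$, there is a vector $\xi$ with $\|\xi\|_2\le d^C\|p\|$ and $|p-\xi^\top z_{j,g}|\le d^C\delta\|p\|$ on $I_j$.*

*(b) If $p\in\Sigma_{2g}$ with $g\le d$, there is $X\succeq0$ with $\operatorname{tr}X\le d^C\|p\|$ and $|p-z_{j,g}^\top Xz_{j,g}|\le d^C\delta\|p\|$ on $I_j$.*

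*Proof.* Apply Lemma 3.2 to each factor of each $T_\alpha$ in $p$. The resulting product has error at most $2^n\delta$ on $I_j$, coefficients at most $2^n$, and degree at most $|\alpha|+n(s-1)$. Summation gives (a).

For (b), write $p$ as a sum of at most $\dim P_g$ squares $h_u^2$. Apply (a) to each $h_u$ to obtain $\xi_u$, and take $X=\sum_u\xi_u\xi_u^\top$. ∎

### 3.3. The Local Programs

The identities are enforced by sampling.

**Lemma 3.4.** *There are sets $\mathcal N_j\subseteq I_j$, each with $O((\lambda^3\Delta)^n)$ points, such that every $\rho\in P_{6d}$ satisfies*
$$\max_{I_j}|\rho|\le C\lambda^n\max_{\mathcal N_j}|\rho|+d^C\delta\|\rho\| .$$
*A polynomial in $P_{2d}$ can be evaluated on all these sets in $O(d^n\lambda^C)$ operations.*

*Proof.* Cut $[0,\pi]$ into equal cells, whose number is a multiple of $\max\{J,1\}$ between $20d$ and $21d$. Each one-dimensional window is a union of $O(\lambda^2\Delta)$ cells, each of length at most $1/(6d)$. Place $q=\lceil3\lambda\rceil$ Chebyshev interpolation nodes in each cell. Let $\mathcal N_j$ be the product of the cosines of the nodes in the window.

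On a cell, the interpolation error for $\cos a\theta$ with $a\le6d$ is at most $1/q!\le\delta$. Tensor interpolation in the angles therefore reproduces $\rho$ to accuracy $d^C\delta\|\rho\|$. Its Lebesgue constant is at most $q^n$, which gives the inequality. In the angles, the nodes form $q^n$ translates of a uniform grid, so $q^n$ fast Fourier transforms give all values. ∎

Let $\gamma$ collect the scalar unknowns, each restricted to $[-R,R]$. On window $j$, represent the other unknowns by
$$p_i^{(j)}=\xi_i^\top z_{j,d_i}\quad\text{(free)},\qquad p_i^{(j)}=z_{j,d_i/2}^\top X_i\,z_{j,d_i/2}\quad\text{(SOS)}.$$
For scalars put $p_i^{(j)}=\gamma_i$. The local parameter $\zeta_j$ collects these $\xi_i$ and $X_i$. It ranges over the convex set $K_j$ defined by
$$\|\xi_i\|_2\le d^CR,\qquad X_i\succeq0,\qquad\operatorname{tr}X_i\le d^CR,$$
with $C$ as in Lemma 3.3. Define the jointly convex function

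$$F_j(\gamma,\zeta_j)=\sum_{k=1}^{D'}\chi_j(x_k)^2\,\ell_k\big(p^{(j)}(x_k)\big)+\delta^{-1/2}\max_l\max_{\mathcal N_j}\big|\rho_l(p^{(j)})\big| . \tag{3.1}$$

The last term is omitted if there are no identities. Different windows share only $\gamma$.

## 4. Complexity Analysis

We use the following consequence of the ellipsoid method [9, §4.3], applied to an epigraph. Suppose a convex body $K\subset\mathbb R^N$ contains a known ball of radius $1/G$ and lies in the ball of radius $G$ about the origin. Suppose $F$ is convex on $K$, with $|F|\le G$. Then a $\delta$-minimizer in $K$ can be found deterministically using $\operatorname{poly}(N,\log(G/\delta))$ operations, membership tests, and evaluations of $F$ to that many binary digits.

**Theorem 4.1 (Nearly Linear Time).** *Fix $n\ge2$. Let $0\le e\le d$, $R\ge2$, $0<\varepsilon\le1/2$ and $\Lambda=\log(dDR\kappa/\varepsilon)$. Assume that $\|a_k\|_\infty,|y_k|,\|w_i\|,\|t_{il}\|\le R$, and that (QSOS) has a feasible point whose components have norm at most $R$.*

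*For a suitable $\delta$, Algorithm 1 uses*
$$O\big((d^n+D)(\kappa\Lambda\Delta)^C\big)$$
*operations and memory. Its output $\hat p$ satisfies:*

1. *Scalars remain scalars, and every other $\hat p_i$ has degree at most $d_i+2e$.*
2. *Each SOS unknown is given as a sum of $O((\Lambda^2\Delta)^n)$ explicit squares.*
3. *$\|\rho_l(\hat p)\|\le\varepsilon$ for every $l$.*
4. *$f(\hat p)\le f(p^\star)+\varepsilon$ for every feasible $p^\star$ with $\max_i\|p_i^\star\|\le R$.*

*Proof.* Items 1 and 2 hold by construction. Let $\Gamma$ denote a quantity of the form $(dDR\kappa)^C$, independent of $\delta$. The number of windows and the norms of all admissible local polynomials and their residuals are at most $\Gamma$. On the relevant range, each $\ell_k$ has absolute value and Lipschitz constant at most $\Gamma$.

**Step 1: the local programs.** Fix $p^\star$ as in item 4. Keep its scalars and approximate its other components on each window by Lemma 3.3. These local polynomials are admissible and are within $\Gamma\delta$ of $p^\star$ on $I_j$. Their residuals on $\mathcal N_j$ are therefore at most $\Gamma\delta$.

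Since $\sum_j\chi_j^2=1$, this choice has total value at most $f(p^\star)+\Gamma\sqrt\delta$. The computed point consequently satisfies
$$\sum_jF_j(\gamma,\zeta_j)\le f(p^\star)+\Gamma\sqrt\delta. \tag{4.1}$$
Both $f(p^\star)$ and the sum of the loss terms in (3.1) have absolute value at most $\Gamma$. Hence every sampled residual is at most $\Gamma\sqrt\delta$. The local residuals have degree at most $5d$, so Lemma 3.4 gives
$$\max_{I_j}|\rho_l(p^{(j)})|\le\Gamma\lambda^n\sqrt\delta. \tag{4.2}$$

**Step 2: averaging.** Define the function $\tilde p=\sum_j\chi_j^2p^{(j)}$. Its scalar components are $\gamma$. Jensen's inequality at each $x_k$, followed by (4.1), gives
$$f(\tilde p)\le\sum_j\sum_k\chi_j(x_k)^2\ell_k\big(p^{(j)}(x_k)\big)\le f(p^\star)+\Gamma\sqrt\delta .$$
Each $\rho_l$ is affine and acts pointwise, so $\rho_l(\tilde p)=\sum_j\chi_j^2\rho_l(p^{(j)})$. By (4.2), its norm is at most $\Gamma\lambda^n\sqrt\delta$.

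**Step 3: returning to polynomials.** For a free unknown, $\tilde p_i$ is within $\Gamma\delta$ of $\sum_j\psi_j^2p_i^{(j)}\in P_{d_i+2e}$. The map $\Pi_{d_i+2e}$ fixes this polynomial and has norm at most $d^C$. Thus $\|\hat p_i-\tilde p_i\|\le\Gamma\delta$.

For an SOS unknown, put $g_{\sigma,u}=\sum_{j\equiv\sigma}\chi_jh_{j,u}$. Distinct indices $j\equiv j'\pmod2$ satisfy $\chi_j\chi_{j'}=0$, so
$$\sum_{\sigma,u}g_{\sigma,u}^2=\tilde p_i .$$
Each $g_{\sigma,u}$ is within $\Gamma\delta$ of $\sum_{j\equiv\sigma}\psi_jh_{j,u}\in P_{d_i/2+e}$. Projection therefore changes it by at most $\Gamma\delta$, and again $\|\hat p_i-\tilde p_i\|\le\Gamma\delta$.

Choose $\delta=(\varepsilon/(dDR\kappa))^{C'}$ with $C'$ sufficiently large. Then $\lambda=O(\Lambda)$, and Steps 2 and 3 prove items 3 and 4.

**Step 4: cost.** Since $n\ge2$, the constructions of Section 3 and the evaluation of all $t_{il}$ and $w_i$ take $O(\kappa^2d^n\Lambda^C)$ operations.

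Let $D_j$ count the points $x_k$ at which $\chi_j\ne0$. Then $\sum_jD_j\le2^nD'$, and there are $O(d^n)$ windows. The dimension of $K_j$ is at most $(\kappa\Lambda\Delta)^C$. One evaluation of $F_j$ or membership test costs $(D_j+1)(\kappa\Lambda\Delta)^C$.

The ellipsoid method applies to each local problem with $\log G=O(\Lambda)$. It evaluates the convex function
$$F(\gamma)=\sum_j\min_{\zeta_j\in K_j}F_j(\gamma,\zeta_j)$$
to $\operatorname{poly}(\kappa,\Lambda)$ digits in $O((d^n+D)(\kappa\Lambda\Delta)^C)$ operations. A second application, in the at most $\kappa$ variables $\gamma$, minimizes $F$ to accuracy $\delta/2$ with $\operatorname{poly}(\kappa,\Lambda)$ evaluations. One final round of local solves, with total error $\delta/2$, supplies the $\zeta_j$.

Each point of $\mathcal G$ involves at most $2^n$ windows. Sampling, projecting and squaring in the last two lines of Algorithm 1 therefore fit within the same bound. ∎

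Taking one SOS unknown, no identities and $e=\lfloor\eta d\rfloor$ gives the regression problem of [13].

**Corollary 4.2 (SOS Regression).** *Fix $n\ge2$. Let $x_k\in B$, $|y_k|\le R$ and $0<\eta\le1$, with $R,\varepsilon,\Lambda$ as above and $\kappa=1$. In $O((d^n+D)(\Lambda/\eta)^C)$ operations one can compute an explicit sum of squares $\hat p$ of degree at most $2(1+\eta)d$ with*
$$\sum_k(\hat p(x_k)-y_k)^2\le\min_{p\in\Sigma_{2d},\ \|p\|\le R}\ \sum_k(p(x_k)-y_k)^2+\varepsilon .$$

The output is nonnegative on all of $\mathbb R^n$, and the design matrix may be singular. With $\eta=1/\log d$ and $d\to\infty$, the cost remains nearly linear while the number of coefficients grows by a factor $1+o(1)$.

Constraints involving derivatives do not commute with the averaging in Step 2. For such programs, localization still replaces the large Gram matrix in first-order methods.

**Proposition 4.3 (A Fast Gram Map).** *Let $0<\varepsilon\le1/2$. There is an $(e,\varepsilon)$-model of $\Sigma_{2d}$ of the form $\{\mathcal A(X):X_j\succeq0\text{ for all }j\}$, with $O(d^n)$ independent blocks of order $O(\Delta^n\log^{2n}(d/\varepsilon))$. Both $\mathcal A$ and its transpose can be applied in $d^n\operatorname{poly}(\Delta,\log(d/\varepsilon))$ operations.*

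*Proof.* Set
$$\mathcal A(X)=\Pi_{2d+2e}\Big(\sum_j\chi_j^2\,z_{j,d}^\top X_jz_{j,d}\Big)+\mu\,\Theta_{d+e}\sum_j\operatorname{tr}X_j .$$
The first term is within $d^C\delta\sum_j\operatorname{tr}X_j$ of the SOS polynomial obtained by replacing each $\chi_j$ by $\psi_j$. Lemma 2.2 gives $\mathcal A(X)\in\Sigma_{2d+2e}$ for a suitable $\mu=d^C\delta$.

Lemma 3.3(b) gives relative approximation error $d^C\delta$, so take $\delta=\varepsilon d^{-C}$. The cost follows as in Step 4, and the transpose applies the transposed steps in reverse order. ∎

## 5. Size of the Semidefinite Blocks

### 5.1. Upper Bound

The exponent $n$ in Proposition 4.3 can be reduced by one, even when $e=0$. In one coordinate, a change of basis replaces the partition of unity.

**Lemma 5.1.** *Let $1\le N\le2d+1$. The univariate polynomials of degree less than $N$ have a basis $(\beta_a)$, with associated closed intervals $(U_a)$, such that:*

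*(a) the vectors of values at the zeros of $T_N$ are orthonormal;*

*(b) $|\beta_a|\le\delta$ on $[-1,1]\setminus U_a$;*

*(c) every point lies in at most $C\lambda^2$ of the $U_a$.*

*Proof.* Let $x_1,\dots,x_N$ be the zeros of $T_N$. The polynomial with values $u_i$ is
$$\beta(x)=T_N(x)\sum_i\frac{u_i}{T_N'(x_i)(x-x_i)},\qquad |T_N'(x_i)|\ge N .$$
Bisect $[-1,1)$ into half-open intervals until their length is at most $N^{-2}$. Each final interval contains at most one zero.

For an interval $U$ in this tree, let $V_U$ consist of the vectors supported on the zeros in $U$ with entries $h(x_i)/T_N'(x_i)$ there, where $\deg h<q$. If $U$ has children $U',U''$, then $V_U\subseteq V_{U'}\oplus V_{U''}$. Let $W_U$ be the orthogonal complement in this sum. It has dimension at most $2q$.

The space $\mathbb R^N$ is the orthogonal sum of the root space $V_{[-1,1)}$ and all the $W_U$. Choose an orthonormal basis in each. Associate $[-1,1]$ with the root space, and the closed concentric double of $U$ with $W_U$.

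Suppose $U$ has center $x_0$ and half-length $\ell\ge1/(4N^2)$. If $|x-x_0|\ge2\ell$, the geometric series approximates $t\mapsto1/(x-t)$ on $U$ by a polynomial of degree less than $q$, with error at most $2^{-q}/\ell$. For a unit vector $u\in W_U$, this polynomial contributes zero to $\beta(x)$. Thus $|\beta(x)|\le4N^22^{-q}$, and $q=\lceil C\lambda\rceil$ gives (b).

There are $O(\log d)$ levels, and a point lies in at most three doubled intervals per level. This gives (c). ∎

By (a), $\|\beta_a\|\le d^C$, and the coordinates of a polynomial $h$ in this basis are at most $\sqrt N\|h\|$.

**Theorem 5.2 (Small Blocks).** *Fix $n\ge2$. For $0\le e\le d$ and $0<\varepsilon\le1/2$, the cone $\Sigma_{2d}$ has an $(e,\varepsilon)$-model with an $(r,b)$-lift satisfying*
$$r\le Cd^n,\qquad b\le C\Delta^{n-1}\log^{2n}(d/\varepsilon).$$

*Proof.* Write $x=(x_1,x')$ and use windows only in the $n-1$ variables $x'$. Put $d'=d+\lfloor e/2\rfloor$. For each window $j$, list the polynomials
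$$\Phi_a(x)=\psi_j(x')\,T_\alpha(x')\,\beta(x_1)\in P_{d+e},$$
where $\alpha\in\Omega_j$, $|\alpha|\le d'$, and $\beta$ runs through the basis of Lemma 5.1 with $N=d'-|\alpha|+1$. Each $\Phi_a$ inherits an interval $U_a$ from $\beta$. By Lemma 3.2, the lists have at most $Cd^n$ members in total.

Within a list, write $a\sim a'$ if $U_a\cap U_{a'}\ne\emptyset$. Otherwise $\|\Phi_a\Phi_{a'}\|\le d^C\delta$. The relation defines an interval graph, which is chordal and has no more maximal cliques than vertices. The intervals of a clique share a point, so a clique has at most $C\lambda^2(\lambda^2\Delta)^{n-1}$ members.

Let $X^j$ be a symmetric partial matrix, specified for $a\sim a'$, whose maximal clique submatrices are positive semidefinite. Define $\mathcal C$ to consist of all polynomials
$$\sum_j\Big(\sum_{a\sim a'}X^j_{aa'}\Phi_a\Phi_{a'}+\mu\operatorname{tr}(X^j)\,\Theta_{d+e}\Big). \tag{5.1}$$
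This cone has a lift with one block per maximal clique.

A partial matrix with a chordal pattern and positive semidefinite clique submatrices has a positive semidefinite completion [8]. Every entry of the completion is bounded by its trace. The inner sum in (5.1) is therefore within $d^C\delta\operatorname{tr}X^j$ of an element of $\Sigma_{2d+2e}$. Lemma 2.2 shows that $\mathcal C\subseteq\Sigma_{2d+2e}$ for a suitable $\mu=d^C\delta$.

Now let $p=\sum_uh_u^2\in\Sigma_{2d}$, with $\|p\|=1$ and at most $\dim P_d$ terms. Apply Lemma 3.2 to $h_u$ in the variables $x'$. This gives $h_{j,u}\in P_{d'}$, within $d^C\delta$ of $h_u$ on $[-1,1]\times I_j$. The product $\psi_jh_{j,u}$ is a combination of the $\Phi_a$ with a coefficient vector $\xi_{j,u}$ of norm at most $d^C$.

Let $X^j$ be the restriction of $\sum_u\xi_{j,u}\xi_{j,u}^\top$ to the pattern. Then (5.1) is within $d^C\delta$ of $\sum_{j,u}\psi_j^2h_{j,u}^2$. This in turn is within $d^C\delta$ of $\sum_j\chi_j^2p=p$. Taking $\delta=\varepsilon d^{-C}$ completes the proof. ∎

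### 5.2. Lower Bound

In this subsection put
$$k=\lfloor n/2\rfloor,\quad g=\lfloor d/k\rfloor,\quad E=e+k,\quad \nu=\Big\lfloor\frac{g-1}{8E}\Big\rfloor,\quad N=\nu^k .$$
Assume that $\Delta$ exceeds a sufficiently large constant. Then
$$c\Delta^k\le N\le d^{n/2},\qquad d+e\le kg+E .$$
Define two disjoint sets of positive integers,
$$A=\{g-4El:1\le l\le\nu\},\qquad A'=\{g-4El:\nu<l\le2\nu\}.$$

We index $N\times N$ matrices $G$ by $a\in A^k$ and $a'\in(A')^k$. For $S\subseteq\{1,\dots,k\}$, the partial transpose $G^S$ exchanges the row index $a_i$ with the column index $a_i'$ for each $i\in S$. Let $[G]$ be the largest spectral norm of these $2^k$ matrices.

**Lemma 5.3.** *There are a linear map $M:P_{2d+2e}\to\mathbb R^{N\times N}$, a linear functional $\tau$ on $P_{2d+2e}$, and polynomials $p_{u,v}\in\Sigma_{2d}$ for $u,v\in\{\pm1\}^N$, such that:*

*(a) $|\langle G,M(p)\rangle|\le[G]\,\tau(p)$ for every $G$ and every $p\in\Sigma_{2d+2e}$;*

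*(b) $\|M(p)\|_{\mathrm F}\le\|p\|$ and $|\tau(p)|\le CN^4\|p\|$ for every $p\in P_{2d+2e}$;*

*(c) $M(p_{u,v})=uv^\top/N$, $\;\|p_{u,v}\|\le CN$, and $\tau(p_{u,v})=\tau_0\le C$, where $\tau_0$ is independent of $u,v$.*

*Proof.* If $n$ is odd, set $x_n=0$. For $1\le i\le k$, substitute
$$x_{2i-1}=\cos(\varphi_i+\varphi_i'),\qquad x_{2i}=\cos(\varphi_i-\varphi_i').$$
A polynomial $h$ becomes a real even trigonometric polynomial. Its Fourier coefficients $\hat h(\omega)$ are real, and are indexed by $\omega=(\omega_1,\dots,\omega_k)\in(\mathbb Z^2)^k$. Since $\max(|\alpha+\beta|,|\alpha-\beta|)=|\alpha|+|\beta|$, they vanish unless $\sum_i\|\omega_i\|_\infty\le\deg h$. Write $\|h\|_2^2$ for the mean of $h^2$ over all angles.

Let $M(p)_{a,a'}$ be the coefficient of $p$ at the frequency whose $i$-th pair is $(g+a_i,\,g+a_i')$. Let $Z_i(p)$ be the mean of $p$ over the set $\cos g\varphi_i=\cos g\varphi_i'=0$, with the other angles unrestricted. Put $Z=\sum_iZ_i$ and
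$$\tau(p)=C_2\big(\hat p(0)+N^4Z(p)\big),$$
for a sufficiently large constant $C_2$. Property (b) follows from these definitions and Parseval's identity. It suffices to prove (a) for $p=h^2$ with $h\in P_{d+e}$.

**Step 1: the zeros control the spectrum.** Write $h=h_0+h_1$, where $h_1$ contains the frequencies satisfying
$$\sum_i\big|\,\|\omega_i\|_\infty-g\,\big|>E. \tag{5.2}$$
We claim that $\|h_1\|_2^2\le CZ(h^2)$.

Call two frequencies *$i$-equivalent* if they agree outside pair $i$ and are congruent modulo $2g$ in that pair. The $2g$ zeros of $\cos g\varphi$ are equally spaced and satisfy $\exp(2\mathrm ig\varphi)=-1$. By discrete orthogonality, $Z_i(h^2)$ is the sum, over the $i$-equivalence classes, of the squares of signed sums $\sum\pm\hat h(\omega)$. Each class contains at most $C$ frequencies of $h$, because $d+e\le4kg$.

Let $W_t$ be the sum of $\hat h(\omega)^2$ over the frequencies that satisfy (5.2) and have exactly $t$ pairs with $\|\omega_i\|_\infty<g$. The degree bound gives $W_0=0$.

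Take a frequency $\omega$ counted in $W_t$, $t\ge1$, and a pair $i$ with $\|\omega_i\|_\infty<g$. Every other frequency $\omega'$ in its $i$-equivalence class satisfies
$$\|\omega_i'\|_\infty-g\ \ge\ g-\|\omega_i\|_\infty>0 .$$
Thus $\omega'$ satisfies (5.2) and is counted in $W_{t-1}$. In particular, $\omega$ is the only member of the class with $\|\omega_i\|_\infty<g$.

Solve the signed sum for $\hat h(\omega)$, square, and sum over $\omega$. This gives $W_t\le C(Z(h^2)+W_{t-1})$. Induction over $t\le k$ proves the claim.

**Step 2: the main part is a sum of bilinear forms.** Let $Y$ be the set of integers within $E$ of $g$ or $-g$. In every frequency of $h_0$, each pair has a coordinate in $Y$.

Consider a nonzero term $\hat h_0(\omega)\hat h_0(\omega')$ of $M(h_0^2)_{a,a'}$, so that $\omega_i+\omega_i'=(g+a_i,\,g+a_i')$. Both entries lie strictly between $2E$ and $2g-2E$, and hence outside $Y+Y$. Exactly one of $\omega_i,\omega_i'$ therefore has its first coordinate in $Y$, and only the other has its second coordinate in $Y$. The two pairs are
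$$(y_i,\ g+a_i'-y_i')\quad\text{and}\quad(g+a_i-y_i,\ y_i'),\qquad y_i,y_i'\in Y .$$
Let $S$ be the set of $i$ for which $\omega_i$ is the first of these. The triples $(S,y,y')$ enumerate the terms without repetition.

For a fixed triple, $\omega$ depends only on the row index of $G^S$, and $\omega'$ only on its column index. The contribution to $\langle G,M(h_0^2)\rangle$ is a bilinear form in $G^S$, of absolute value at most
$$\tfrac12[G]\Big(\sum_{\text{rows}}\hat h_0(\omega)^2+\sum_{\text{columns}}\hat h_0(\omega')^2\Big).$$
The elements of $A$ and $A'$ are $4E$ apart. For fixed $S$ and fixed signs of all $y_i,y_i'$, a frequency therefore occurs at most once among all the row sums, and at most once among all the column sums. Hence
$$|\langle G,M(h_0^2)\rangle|\le8^k[G]\,\|h_0\|_2^2 .$$

Each entry of $M(h^2-h_0^2)$ has modulus at most $2\|h_0\|_2\|h_1\|_2+\|h_1\|_2^2$, and each entry of $G$ has modulus at most $[G]$. It follows that
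$$|\langle G,M(h^2-h_0^2)\rangle|\le[G]\big(\|h_0\|_2^2+2N^4\|h_1\|_2^2\big).$$
Together with Step 1, this proves (a).

**Step 3: the test polynomials.** For $a\in A^k\cup(A')^k$, define
$$Q_a=\prod_{i=1}^k\big(\cos g\varphi_i\cos a_i\varphi_i'+\cos a_i\varphi_i\cos g\varphi_i'\big).$$
The $i$-th factor equals $T_\alpha(x_{2i-1})T_\beta(x_{2i})+T_\beta(x_{2i-1})T_\alpha(x_{2i})$, where $\alpha=(g+a_i)/2$ and $\beta=(g-a_i)/2$ are integers. Thus $Q_a\in P_d$. Also, $Q_a$ vanishes on the set defining each $Z_i$.

The $i$-th factor has frequencies $(\pm g,\pm a_i)$ and $(\pm a_i,\pm g)$, each with coefficient $1/4$. The $Q_a$ are therefore orthogonal, with $\|Q_a\|_2^2=2^{-k}$. Two frequencies of this kind sum to $(g+a_i,\,g+a_i')$ only if they are $(a_i,g)$ and $(g,a_i')$. Consequently, the polynomial
$$h=\sum_{a\in A^k}u_aQ_a+\sum_{a'\in(A')^k}v_{a'}Q_{a'}$$
satisfies $M(h^2)=2\cdot16^{-k}uv^\top$. It also satisfies $Z(h^2)=0$, $\|h\|_2^2=2^{1-k}N$ and $\|h\|\le2^{k+1}N$. Taking $p_{u,v}=16^kh^2/(2N)$ proves (c). ∎

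**Theorem 5.4 (Lower Bound on the Block Order).** *Fix $n\ge2$. Let $0\le e\le d$ and $\varepsilon\le d^{-3n}$. If an $(e,\varepsilon)$-model of $\Sigma_{2d}$ has an $(r,b)$-lift, then*
$$b\ge\frac{c\,\Delta^{\lfloor n/2\rfloor}}{\log^3(2rd)} .$$

*Proof.* We may assume that $\Delta$, and hence $N$, is large and that $b\le N$. Otherwise the claim holds for small enough $c$. Note that $\varepsilon\le N^{-6}$.

**Step 1: normalizing the lift.** Let $z=(u,v)$ be uniform on $\{\pm1\}^{2N}$. Choose $\tilde p_z$ in the model with $\|\tilde p_z-p_z\|\le CN\varepsilon$. Choose a preimage $X(z)=(X_1(z),\dots,X_r(z))$ in the lift.

The range of $X_i(z)$ lies in that of $\mathbb EX_i$. Restrict each block to this range and change its basis, so that $\mathbb EX_i=I$. The span $L'$ of the $X(z)$ now meets the interior of the product $K$ of the restricted semidefinite cones. Moreover, $L'\cap K$ maps into the model.

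By Lemma 5.3(a), the functional $\mathcal L_G=[G]\tau-\langle G,M(\cdot)\rangle$ is nonnegative on the model. Conic duality gives $(L'\cap K)^*=(L')^\perp+K$. Hence for each $G$ there are $A_i\succeq0$ such that
$$\mathcal L_G(\tilde p_z)=\sum_i\langle A_i,X_i(z)\rangle\qquad\text{for all }z. \tag{5.3}$$

Put $T=rbN^2$, and let $\mathcal E$ be the event that $\operatorname{tr}X_i(z)\le T$ for all $i$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le N^{-2}$. Define
$$H_i(G)=-\mathbb E\big[\mathbf 1_{\mathcal E}\,(u^\top Gv)\,X_i(z)\big].$$

**Step 2: choosing $G$.** Fix a unit vector $w$ and put $\phi(z)=\mathbf 1_{\mathcal E}\,w^\top X_i(z)w$. Then $0\le\phi\le T$ and $\mathbb E\phi\le1$.

Hypercontractivity states that $\|\psi\|_{L^q}\le(q-1)\|\psi\|_{L^2}$ for every quadratic polynomial $\psi$ on the sign cube and every $q\ge2$ [15, Chapter 9]. Hölder's inequality therefore gives $|\mathbb E\phi\psi|\le T^{1/q}(q-1)\|\psi\|_{L^2}$. With $q=2+\log T$, this implies
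$$\Big(\sum_{a,a'}\big(\mathbb E[\phi\,u_av_{a'}]\big)^2\Big)^{1/2}\le C\log T .$$

Let $G$ have independent uniform sign entries. By Hoeffding's inequality, $w^\top H_i(G)w$ is subgaussian with scale $C\log T$. Take a union bound over $i$ and over a $1/4$-net of at most $9^b$ unit vectors. With probability at least $2/3$,
$$\max_i\|H_i(G)\|_2\le C\log T\,\sqrt{b+\log(2r)}, \tag{5.4}$$
where $\|\cdot\|_2$ is the spectral norm. Every partial transpose of $G$ also has independent sign entries, so $[G]\le C\sqrt N$ with probability at least $2/3$. Fix a sign matrix $G$ with both properties.

**Step 3: comparison.** Lemma 5.3(b),(c) and $\varepsilon\le N^{-6}$ give, uniformly in $z$,
$$\mathcal L_G(\tilde p_z)=[G]\tau_0-\frac{u^\top Gv}{N}+O(N^{-1/2}).$$
In particular, $|\mathcal L_G(\tilde p_z)|\le C\sqrt N$. Averaging (5.3) gives $\sum_i\operatorname{tr}A_i\le C\sqrt N$.

The variable $u^\top Gv$ has mean zero and second moment $N^2$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal E^c}|u^\top Gv|]\le1$. Therefore
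$$
\begin{aligned}
N-C\sqrt N&\le-\mathbb E\big[\mathbf 1_{\mathcal E}(u^\top Gv)\,\mathcal L_G(\tilde p_z)\big]\\
&=\sum_i\langle A_i,H_i(G)\rangle\le C\sqrt N\max_i\|H_i(G)\|_2 .
\end{aligned}
$$
Combining this with (5.4) yields $N\le C(b+\log(2r))\log^2T$. Since $T\le rN^3$ and $c\Delta^k\le N\le d^{n/2}$, the theorem follows. ∎

Theorems 5.2 and 5.4 give the following trade-off.

**Corollary 5.5.** *Fix $n\ge2$ and an exponent $t\ge3n$. Let $b(d,e)$ be the least block order among lifts with at most $d^t$ blocks of $(e,d^{-t})$-models of $\Sigma_{2d}$. For large $d$ and all $0\le e\le d$,*
$$\frac{\Delta^{\lfloor n/2\rfloor}}{\operatorname{polylog}d}\le b(d,e)\le\Delta^{n-1}\operatorname{polylog}d .$$
*For $n=2$, the optimal order is $d/(e+1)$ up to logarithmic factors. For every fixed $n\ge2$, it is polylogarithmic in $d$ if and only if $e+1\ge d/\operatorname{polylog}d$.*

## 6. Conclusion

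In a fixed number of variables, and with errors measured on a box, a small relative increase in degree removes the large Gram matrix from SOS programming. Bounded least-squares SOS programs with few unknowns and identities can then be solved to high accuracy in nearly linear time and memory. In the regime of Corollary 5.5, this increase in degree is also necessary for polylogarithmic blocks, up to logarithmic factors.

**Future Work.** For $n\ge3$, the optimal block exponent remains open between $\lfloor n/2\rfloor$ and $n-1$. Theorem 4.1 does not cover general dense quadratic objectives or constraints on derivatives, although Proposition 4.3 and Theorem 5.2 apply to their SOS cones. The results are asymptotic in $d$. The logarithmic factors grow quickly with $n$, and no speed-up is claimed at the problem sizes tested in [13].

## References

1. A. A. Ahmadi and A. Majumdar, *DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization*, SIAM J. Appl. Algebra Geom. 3 (2019).
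2. B. Alpert, G. Beylkin, R. Coifman and V. Rokhlin, *Wavelet-like bases for the fast solution of second-kind integral equations*, SIAM J. Sci. Comput. 14 (1993).
3. G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom. 3 (2019).
4. B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci. 74 (2008).
5. H. Cycon, R. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.
6. H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Math. Oper. Res. 46 (2021).
7. C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Natl. Acad. Sci. USA 75 (1978).
8. R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. 58 (1984).
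9. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
10. Y. Gu and Z. Song, *A faster small treewidth SDP solver*, arXiv:2211.06033.
11. S. Jiang, B. Natura and O. Weinstein, *A faster interior-point method for sum-of-squares optimization*, arXiv:2202.08489.
12. B. Legat, C. Yuan and P. A. Parrilo, *Low-rank univariate sum of squares has no spurious local minima*, arXiv:2205.11466.
13. G. F. Machado, R. Drummond and M. Jones, *Lifting-free quadratic sum-of-squares programming*, arXiv:2607.13701.
14. J. M. Melenk and I. Babuška, *The partition of unity finite element method: basic theory and applications*, Comput. Methods Appl. Mech. Engrg. 139 (1996).
15. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
16. D. Papp and S. Yıldız, *Sum-of-squares optimization without semidefinite programming*, SIAM J. Optim. 29 (2019).
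17. L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces*, World Scientific, 1993.
18. C. Scheiderer, *Sum of squares length of real forms*, Math. Z. 286 (2017).
19. D. Song and P. A. Parrilo, *On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones*, Math. Program. 198 (2023).
20. Z. Song and R. Zhang, *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657.
21. H. Waki, S. Kim, M. Kojima and M. Muramatsu, *Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity*, SIAM J. Optim. 17 (2006).
22. Y. Xu, *Lagrange interpolation on Chebyshev points of two variables*, J. Approx. Theory 87 (1996).
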